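# A Short Proof of the High Probability Complexity Bound for Stochastic Adaptive Cubic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the high probability $O(\epsilon^{-3/2})$ iteration bound of Scheinberg and Xie for stochastic adaptive regularization with cubics. The setting is theirs: a smooth objective, sub-exponential errors in function values, models that are accurate with a prescribed conditional probability, and a tolerance $\epsilon$ above the noise level. A one-step inequality for a single potential replaces the counting arguments used so far. We obtain the original constants under the convention on the regularization parameters that the original proof uses, and explicit modified constants for all other choices. Examples show that the original statement needs such a modification, and that the failure probability must be budgeted over the passes of the inner loop.

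**Keywords:** cubic regularization, stochastic oracles, high probability, iteration complexity, potential function.

## 1. Introduction

The problem of interest is
$$\min_{x\in\mathbb R^n}\phi(x),$$
where $\phi$ is smooth, possibly nonconvex, and accessible only through the following three oracles.

**Stochastic zeroth order oracle (SZO($\epsilon_f,\nu,b$)).** On input $x$, it returns a random number $f(x)$. The error $E(x)=|f(x)-\phi(x)|$ has mean $\mu(x)\le\epsilon_f$ and satisfies
$$\mathbb E\,e^{\lambda(E(x)-\mu(x))}\le e^{\lambda^2\nu^2/2}\qquad\text{for }0\le\lambda\le 1/b.\tag{1}$$

**Stochastic first order oracle (SFO($\kappa_g$)).** On input $(x,M,\eta)$, it returns a random vector $g$ with $\mathbb P(\|g-\nabla\phi(x)\|>\kappa_gM)\le\eta$.

**Stochastic second order oracle (SSO($\kappa_H$)).** On input $(x,M,\eta)$, it returns a random matrix $H$ with $\mathbb P(\|H-\nabla^2\phi(x)\|>\kappa_HM)\le\eta$, in the operator norm.

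Each guarantee is understood conditionally on the earlier calls, as is the case when every call uses fresh randomness. The two function evaluations within one iteration count as simultaneous and may be dependent.

**Related work.** Cartis and Scheinberg [4] bounded the expected complexity of adaptive cubic regularization [3] with random models and exact function values. The tail bound with noisy function values is Theorem 8 of Scheinberg and Xie [8]; see also [9]. Their proof derives a five-part description of the process from five lemmas and a corollary, and then appeals to Jin, Scheinberg and Xie [7]. There, iterations are classified as true or false, successful or unsuccessful, and large or small, and a chain of counting lemmas compares the classes. The framework of [10] keeps this classification. The plan of combining a pathwise count with a Chernoff bound goes back to Gratton, Royer, Vicente and Zhang [5].

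The closest argument to ours, and the shortest of its kind that we know, is due to Xie [11, Proposition 1] and concerns a proximal method. It uses the rounded logarithmic distances of the step parameter above and below a threshold. These two distances and the objective are telescoped separately, and the three resulting inequalities between class counts are combined with suitable multipliers. Our potential contains essentially the same logarithmic distance. Akimoto, Auger and Glasmachers [1] used a potential with a two-sided logarithmic step size penalty for evolution strategies. Potentials that mix the objective with a power of the step size appear in [2].

**Our contributions.** We show that the bound follows from one observation. Before the stopping time, an iteration with accurate estimates either moves the regularization parameter one level closer to a fixed level, or lowers $\phi$ by a fixed amount up to noise. Giving both outcomes the same value yields a single one-step inequality, Proposition 6. No classes of iterations are counted, and no system of inequalities has to be combined. The other ingredients are one Taylor estimate and one Chernoff bound, both standard and both proved here. The only outside result used is Hoeffding's lemma.

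Read literally, Theorem 8 of [8] is false, for two reasons that Appendix D demonstrates.

1. Its constants depend on a convention inherited from [7]: the regularization parameter starts at or below a threshold and never jumps across it. Under this convention, Theorem 7 has exactly the constants of [8]. It also covers all other parameter choices, with modified constants.
2. It relies on the model returned by an inner loop being accurate with probability $1-\delta$. This can fail if every pass of the loop is allowed failure probability $\delta$. We prove it when $\delta$ is the total allowance for all passes, and Theorem 7 applies whenever it holds.

Appendices A–C contain the complete proof.

## 2. Adaptive cubic regularization with probabilistic models

We recall the method of [8], making the failure probability $\delta_i$ of each inner pass an explicit parameter.

---

**Algorithm 1: Stochastic adaptive regularization with cubics (SARC)**

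**Input:** $x_0$; $\gamma,\theta,\kappa_\theta\in(0,1)$; $\delta\in[0,\frac12)$; $\bar\epsilon,\epsilon_f'>0$; $\sigma_0\ge\sigma_{\min}>0$.

**For** $k=0,1,\dots$

1. Get $g_k,H_k,s_k$ from Algorithm 2. Put $x_k^+=x_k+s_k$ and define the model decrease
$$D_k=-\Big(s_k^Tg_k+\tfrac12s_k^TH_ks_k+\tfrac{\sigma_k}3\|s_k\|^3\Big).$$
2. Call SZO at $x_k$ and $x_k^+$. The iteration is *successful* if
$$f(x_k)-f(x_k^+)+2\epsilon_f'\ge\theta D_k.\tag{2}$$
3. If it is successful, set $x_{k+1}=x_k^+$ and $\sigma_{k+1}=\max\{\gamma\sigma_k,\sigma_{\min}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\sigma_k/\gamma$.

---

**Algorithm 2: Computation of the step**

**Input:** $x_k$, $\sigma_k$; initial accuracies $M_{1,0},M_{2,0}>0$; failure probabilities $\delta_0,\delta_1,\dots$

**For** $i=0,1,\dots$

1. Get $g$ from SFO with input $(x_k,M_{1,i},\delta_i/2)$, and $H$ from SSO with input $(x_k,M_{2,i},\delta_i/2)$.
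2. Find a vector $d$, for instance a global minimizer of the cubic model, with
$$d^Tg+d^THd+\sigma_k\|d\|^3=0,\qquad d^THd+\sigma_k\|d\|^3\ge0,\tag{3}$$
$$\big\|g+Hd+\sigma_k\|d\|d\big\|\le\kappa_\theta\min\{1,\|d\|\}\|g\|.\tag{4}$$
3. If $M_{1,i}$ and $M_{2,i}\|d\|$ are both at most $\max\{\|d\|^2,\bar\epsilon/\sigma_k\}$, return $(g_k,H_k,s_k)=(g,H,d)$. Otherwise set
$$M_{1,i+1}=\max\{M_{1,i}/2,\ \bar\epsilon/\sigma_k\},\qquad M_{2,i+1}=\max\{M_{2,i}/2,\ \sqrt{\bar\epsilon/\sigma_k}\}.$$

---

As in [3], condition (3) gives
$$D_k=\tfrac12s_k^TH_ks_k+\tfrac23\sigma_k\|s_k\|^3\ge\tfrac16\sigma_k\|s_k\|^3.\tag{5}$$

**Remark 1** The test in Step 3 holds once the accuracies equal $\bar\epsilon/\sigma_k$ and $\sqrt{\bar\epsilon/\sigma_k}$, so Algorithm 2 terminates. If it starts from these values, as in [9], it makes only one pass. Our analysis also applies to $\bar\epsilon=0$, provided that Algorithm 2 terminates almost surely.

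## 3. Ingredients of the stochastic analysis

Let $\mathcal F_k$ be the $\sigma$-algebra generated by iterations $0,\dots,k$, with $\mathcal F_{-1}$ trivial. Let $E_k$ and $E_k^+$ be the absolute errors of the two function estimates in (2), and put $w_k=\max\{\|s_k\|^2,\bar\epsilon/\sigma_k\}$. We call the model at iteration $k$ *accurate* if
$$\|\nabla\phi(x_k)-g_k\|\le\kappa_gw_k\quad\text{and}\quad\|(\nabla^2\phi(x_k)-H_k)s_k\|\le\kappa_Hw_k.\tag{6}$$

**Lemma 2** *If $\sum_i\delta_i\le\delta$, then*
$$\mathbb P(\text{the model at iteration $k$ is accurate}\mid\mathcal F_{k-1})\ge1-\delta\qquad\text{for all }k.\tag{7}$$

For example, one may take $\delta_i=2^{-i-1}\delta$. The one-pass version may spend the whole allowance at once, with $\delta_0=\delta$.

**Definition 3 (True iteration)** Iteration $k$ is *true* if (6) holds and $E_k+E_k^+\le2\epsilon_f'$. The indicator of this event is $I_k$.

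**Definition 4 (Stopping time)** $T_\epsilon=1+\inf\{k\ge0:\|\nabla\phi(x_k^+)\|\le\epsilon\}$.

**Assumption 1** The function $\phi$ is twice continuously differentiable and $\phi\ge\phi^*$. Its gradient is $L$-Lipschitz and its Hessian is $L_H$-Lipschitz on $\mathbb R^n$.

**Assumption 2** $\epsilon_f'\ge\epsilon_f$.

Following [8], we set $u=\inf_x\{\epsilon_f'-\mu(x)\}\ge0$ and
$$\kappa_s=2\kappa_g+\kappa_H+L+L_H,\qquad\sigma_c=\frac{\kappa_s}{1-\theta/3},\qquad p=1-\delta-\exp\Big(-\min\Big\{\frac{u^2}{2\nu^2},\frac u{2b}\Big\}\Big).$$

With $\sigma_*=\max\{\sigma_c,\sigma_{\min}\}$, define the *level* of $\sigma>0$ by
$$\ell(\sigma)=\big\lfloor\log_{1/\gamma}(\sigma/\sigma_*)\big\rfloor.$$
Every $\sigma_k$ lies in the set $\{\sigma_0\gamma^j,\ \sigma_{\min}\gamma^j:j\in\mathbb Z\}$. Let $\bar\sigma\in[\sigma_*,\sigma_*/\gamma)$ be the largest element of this set with level $0$, and put
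$$\kappa_h=\frac\theta6(1-\kappa_\theta)^{3/2}\frac{\sigma_{\min}}{(\bar\sigma+\kappa_s)^{3/2}},\qquad h=\kappa_h\epsilon^{3/2}.$$
Under the convention of [7, 8], both $\sigma_*$ and $\bar\sigma$ equal $\sigma_c$; see Remark 8.

**Inequality 1 (Lower bound on the tolerance)** We require $p>\frac12$ and
$$\epsilon>\max\left\{\frac{1+\kappa_s/\sigma_{\min}}{1-\kappa_\theta}\,\bar\epsilon,\ \left(\frac{4\epsilon_f'}{\kappa_h(p-\frac12)}\right)^{2/3}\right\}.$$

**Definition 5 (Potential)**
$$\Phi_k=\frac{\phi(x_k)-\phi^*}{h}+\frac{|\ell(\sigma_k)|}2\ \ge0.$$

The next inequality is all that we need to know about the dynamics of the method.

**Proposition 6 (One-step inequality)** *Let Assumption 1 and Inequality 1 hold. In every realization, if $\|\nabla\phi(x_k^+)\|>\epsilon$, then*
$$\Phi_{k+1}-\Phi_k\le\frac12-I_k+\frac{2\epsilon_f'+E_k+E_k^+}{h}.\tag{8}$$

## 4. The high probability iteration bound

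Summing (8) and applying a Chernoff bound to the two random sums gives the main result.

**Theorem 7** *Let Assumptions 1 and 2 and Inequality 1 hold. Suppose that (7) holds, as it does whenever $\sum_i\delta_i\le\delta$. Put*
$$R=\Phi_0=\frac{\phi(x_0)-\phi^*}{\kappa_h\epsilon^{3/2}}+\frac{|\ell(\sigma_0)|}2.$$
*Then for all*
$$s\ge0,\qquad\hat p\in\Big(\frac12+\frac{4\epsilon_f'+s}{\kappa_h\epsilon^{3/2}},\ p\Big),\qquad t\ge\frac{R}{\hat p-\frac12-\frac{4\epsilon_f'+s}{\kappa_h\epsilon^{3/2}}},$$
*Algorithm 1 satisfies*
$$\mathbb P(T_\epsilon\le t+1)\ge1-\exp\Big(-\frac{(p-\hat p)^2}{2p^2}\,t\Big)-\exp\Big(-\min\Big\{\frac{s^2t}{8\nu^2},\frac{st}{4b}\Big\}\Big).$$

**Remark 8**

1. The argument invoked in [8] takes $\sigma_0\le\sigma_c$ and assumes that no update jumps across $\sigma_c$ (see [7], Definition 4 and the sentence before Corollary 3.3). For this to hold along every sequence of successes and failures, $\sigma_0$ and $\sigma_{\min}$ must belong to $\{\sigma_c,\gamma\sigma_c,\gamma^2\sigma_c,\dots\}$. In that case, with $\alpha_0=1/\sigma_0$,
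$$\bar\sigma=\sigma_c,\qquad\frac{|\ell(\sigma_0)|}2=\max\Big\{-\frac{\ln\alpha_0+\ln\sigma_c}{2\ln\gamma},\,0\Big\}.\tag{9}$$
Theorem 7 then gives the bound of [8, Theorem 8] with identical constants.

2. If $\sigma_{\min}\le\sqrt\gamma\,\sigma_c$, one may replace $\bar\sigma$ by $\sigma_c$ in $\kappa_h$ even without that convention. The proof uses $\bar\sigma$ only to bound $\sigma_k(\sigma_k+\kappa_s)^{-3/2}$ from below when $\ell(\sigma_k)\le0$. The lower bound $\sigma_{\min}(\sigma_c+\kappa_s)^{-3/2}$ is clear for $\sigma_k\le\sigma_c$. For $\sigma_c\le\sigma_k<\sigma_c/\gamma$ it follows from
$$\sigma_k^{-1/2}(1+\kappa_s/\sigma_k)^{-3/2}\ge\sqrt\gamma\,\sigma_c(\sigma_c+\kappa_s)^{-3/2}.$$

3. The proof gives the smaller term $\exp(-2(p-\hat p)^2t)$ in place of the first exponential.

## Appendix A. Proof of Lemma 2

**Proof** Earlier calls determine whether pass $i$ is executed, and with which inputs. So, given $\mathcal F_{k-1}$, the probability that pass $i$ is executed and one of its two calls misses the requested accuracy is at most $\delta_i$. With conditional probability at least $1-\delta$, no executed call misses. In that event the test in Step 3 of Algorithm 2 implies (6). ∎

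## Appendix B. A lemma and the proof of Proposition 6

The following lemma condenses the usual Taylor estimates for cubic regularization [3, 4, 8]. Both conclusions come from one bound on the gradient error along the step.

**Lemma 9** *Let Assumption 1 and Inequality 1 hold. If iteration $k$ is true and $\|\nabla\phi(x_k^+)\|>\epsilon$, then*
$$\|s_k\|^2>\frac{(1-\kappa_\theta)\epsilon}{\sigma_k+\kappa_s}.$$
*If in addition $\sigma_k\ge\sigma_c$, the iteration is successful.*

**Proof** Write $r=\|s_k\|$, $G=\|\nabla\phi(x_k^+)\|$ and $e(\tau)=\nabla\phi(x_k+\tau s_k)-g_k-\tau H_ks_k$. By (6), the Lipschitz continuity of the Hessian, and $r^2\le w_k$,
$$\|e(\tau)\|\le\big(\kappa_g+\tau\kappa_H+\tfrac12\tau^2L_H\big)w_k\qquad(0\le\tau\le1).\tag{10}$$

We first use (10) at $\tau=1$. From (4) and $\|g_k\|\le\kappa_gw_k+Lr+G$,
$$G\le\|e(1)\|+\sigma_kr^2+\kappa_\theta(\kappa_gw_k+Lr^2+G)\le(\sigma_k+\kappa_s)w_k+\kappa_\theta G.$$
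Together with Inequality 1 and $\sigma_k\ge\sigma_{\min}$, this gives
$$w_k>\frac{(1-\kappa_\theta)\epsilon}{\sigma_k+\kappa_s}>\frac{\bar\epsilon}{\sigma_k}.$$
Hence $w_k=r^2$, and the first claim follows.

Now integrate (10), with $w_k=r^2$:
$$\phi(x_k^+)-\phi(x_k)+D_k=\int_0^1s_k^Te(\tau)\,d\tau-\frac{\sigma_k}3r^3\le(3\kappa_s-2\sigma_k)\frac{r^3}6.$$
If $\sigma_k\ge\sigma_c$, then $3\kappa_s-2\sigma_k\le(1-\theta)\sigma_k$, so by (5) the right side is at most $(1-\theta)D_k$. Thus $\phi(x_k)-\phi(x_k^+)\ge\theta D_k$. Since $E_k+E_k^+\le2\epsilon_f'$, the test (2) holds. ∎

### B.1. Proof of Proposition 6

**Proof** Put $N_k=(2\epsilon_f'+E_k+E_k^+)/h$ and $\ell_k=\ell(\sigma_k)$. An unsuccessful iteration leaves $x_k$ unchanged and has $\ell_{k+1}=\ell_k+1$. On a successful iteration, (2) and the update rule give
$$\frac{\phi(x_{k+1})-\phi(x_k)}h\le N_k-\frac{\theta D_k}h,\qquad\ell_{k+1}=\max\{\ell_k-1,\ \ell(\sigma_{\min})\},$$
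where $D_k\ge0$ and $\ell(\sigma_{\min})\le\min\{0,\ell_k\}$.

So the first term of $\Phi_k$ always increases by at most $N_k$, and the second by at most $\frac12$. This proves (8) when $I_k=0$. When $I_k=1$, one of these two bounds improves by $1$:

- If the iteration is unsuccessful, then $\sigma_k<\sigma_c$ by Lemma 9. Hence $\ell_k\le-1$, and the second term decreases by $\frac12$.
- If it is successful and $\ell_k\ge1$, then $\ell_{k+1}=\ell_k-1$, and the second term again decreases by $\frac12$.
- If it is successful and $\ell_k\le0$, then $\sigma_{\min}\le\sigma_k\le\bar\sigma$. By (5) and Lemma 9,
$$\theta D_k\ge\frac\theta6\,\sigma_k\Big(\frac{(1-\kappa_\theta)\epsilon}{\sigma_k+\kappa_s}\Big)^{3/2}\ge h,$$
so the first term changes by at most $N_k-1$. ∎

## Appendix C. Proof of Theorem 7

**Lemma 10 (Chernoff bound)** *Let $v>0$ and $\Lambda\in(0,\infty]$. Suppose that each $Y_k$ is $\mathcal F_k$-measurable and that $\mathbb E[e^{\lambda Y_k}\mid\mathcal F_{k-1}]\le e^{\lambda^2v^2/2}$ for all real $\lambda\in[0,\Lambda]$. Then for $a\ge0$ and integers $j\ge0$, $m\ge1$,*
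$$\mathbb P\Big(\sum_{k=j}^{j+m-1}Y_k>am\ \Big|\ \mathcal F_{j-1}\Big)\le\exp\Big(-\frac{am}2\min\Big\{\frac a{v^2},\Lambda\Big\}\Big).$$

**Proof** By Markov's inequality and successive conditioning, the probability is at most $\exp(m(\lambda^2v^2/2-\lambda a))$. Take $\lambda=\min\{a/v^2,\Lambda\}$ and use $\lambda v^2\le a$. ∎

**Proof of Theorem 7** Let $m=\lfloor t\rfloor+1>t$, and let all sums run over $0\le k<m$. If $T_\epsilon>t+1$, then (8) holds for all these $k$. If also
$$\sum(E_k+E_k^+)\le(2\epsilon_f'+s)m\qquad\text{and}\qquad\sum I_k\ge\hat pm,\tag{11}$$
then summing (8) gives the contradiction
$$0\le\Phi_m\le R-m\Big(\hat p-\frac12-\frac{4\epsilon_f'+s}h\Big)<0.$$
It therefore suffices to bound the probability that each inequality in (11) fails.

Put $Y_k=E_k+E_k^+-2(\epsilon_f'-u)$. Since $\mu(x)\le\epsilon_f'-u$ for all $x$, convexity gives, for $\lambda\ge0$,
$$e^{\lambda Y_k}\le\tfrac12e^{2\lambda(E_k-\mu(x_k))}+\tfrac12e^{2\lambda(E_k^+-\mu(x_k^+))}.$$
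Condition on everything that precedes the two function evaluations and apply (1). This shows that Lemma 10 applies with $v=2\nu$ and $\Lambda=1/(2b)$. Taking $a=s$ and recalling that $u\ge0$, we see that the first inequality in (11) fails with probability at most
$$\exp\Big(-\min\Big\{\frac{s^2m}{8\nu^2},\frac{sm}{4b}\Big\}\Big).$$

The same lemma, applied to the single term $Y_k$ with $a=2u$, gives
$$\mathbb P(E_k+E_k^+>2\epsilon_f'\mid\mathcal F_{k-1})\le\exp\Big(-\min\Big\{\frac{u^2}{2\nu^2},\frac u{2b}\Big\}\Big).$$
With (7), this yields $\mathbb E[I_k\mid\mathcal F_{k-1}]\ge p$.

Hoeffding's lemma [6] states that $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2/8}$ whenever $X$ takes values in an interval of length one. Thus Lemma 10 applies to the variables $p-I_k$ with $v=\frac12$ and $\Lambda=\infty$. Taking $a=p-\hat p$, we see that the second inequality in (11) fails with probability at most $\exp(-2(p-\hat p)^2m)$.

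Add the two failure probabilities, and use $m>t$ and $2\ge1/(2p^2)$. ∎

## Appendix D. Why the original statement needs qualification

This appendix is not used in the proof. By the *literal statement* we mean the bound of Theorem 7 with two changes: the right sides of (9) are used for arbitrary $\sigma_0$ and $\sigma_{\min}$, and hypothesis (7) is replaced by the choice $\delta_i=\delta$ for every $i$.

In all three examples,
$$\phi(x)=\sin x,\quad\phi^*=-1,\quad x_0=0,\quad L=L_H=\kappa_g=\kappa_H=1,\quad\epsilon=\theta=\kappa_\theta=\tfrac12,\quad\delta=\tfrac18,$$
so that $\sigma_c=6$. Function values and Hessians are exact, and steps are global minimizers of the model.

Exact values satisfy (1) for all positive $\epsilon_f,\nu,b$. Given $\sigma_{\min}$, we can therefore choose $\bar\epsilon\le1$ and $\epsilon_f<\epsilon_f'\le\frac12$, and then $\nu$ and $b$, small enough that $p\ge\frac34$ and Inequality 1 holds with $\bar\sigma$ replaced by $\sigma_c$. Fix admissible $s>0$ and $\hat p$.

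Each example is a family along which the literal value of $R$ stays bounded. So for some fixed integer $t$, the literal statement asserts $\mathbb P(T_\epsilon\le t+1)\ge\frac12$ throughout the family. We show that this probability tends to zero.

In the first two examples gradients are exact, so (7) holds. Condition (3) then gives $\sigma_ks_k^2\le1+|s_k|$, so steps are uniformly short when $\sigma_k$ is large.

**Starting above the threshold.** Let $\gamma=\frac14$, $\sigma_{\min}=6$ and $\sigma_0=6\cdot4^j$, with $j\to\infty$. For $k\le t$ we have $\sigma_k\ge4^{-t}\sigma_0$. For large $j$, the first $t+1$ trial points therefore lie in $(-1,1)$, where $\phi'>\frac12$. Hence $T_\epsilon>t+1$ surely.

**Jumping across the threshold.** Let $\sigma_0=\sigma_{\min}=\pi^{-2}$, with $\gamma\to0$. Each $\sigma_k$ either equals $\pi^{-2}$ or is at least $\pi^{-2}/\gamma$.

At $x_k=0$ with $\sigma_k=\pi^{-2}$, the unique model minimizer is $-\pi$. The trial point has $\phi=0$ and $|\phi'|=1$, and it is rejected because $\theta D_k=\pi/3>2\epsilon_f'$. By continuity, there is an open interval $U\subset(-1,1)$ around $0$ such that every iteration with $x_k\in U$ and $\sigma_k=\pi^{-2}$ is unsuccessful and has $|\phi'(x_k^+)|>\frac12$. For small $\gamma$, all other steps are so short that $t+1$ of them cannot leave $U$. Again $T_\epsilon>t+1$ surely.

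**Spending $\delta$ on every pass.** Let $\gamma=\frac14$ and $\sigma_0=\sigma_{\min}=6$, so that (9) holds. Let $\delta_i=\delta$ for all $i$, and let $M_{1,0}=M_{2,0}=M$, with the integer $M\to\infty$. Each gradient call independently returns the exact derivative with probability $1-\delta/2=\frac{15}{16}$, and the wrong value $6(2^t\pi M)^2$ otherwise.

Suppose that $k\le t$ and that all earlier iterations were unsuccessful, so $x_k=0$ and $\sigma_k=6\cdot4^k$. A wrong value produces $d=-2^{t-k}\pi M$, which Algorithm 2 returns at once. This trial point has $\phi=0$ and $|\phi'|=1$, and it is rejected because $\theta D_k=\sigma_k|d|^3/3>2\epsilon_f'$.

An exact value produces $\max\{d^2,\bar\epsilon/\sigma_k\}<1$. It cannot be returned in a pass $i\le\log_2M$, because there $M_{1,i}\ge1$. So the loop returns an exact value with probability at most $(15/16)^{\log_2M}$, and
$$\mathbb P(T_\epsilon\le t+1)\le(t+1)\,(15/16)^{\log_2M}\longrightarrow0.$$

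The exit test favors long steps, and in this example long steps come from wrong gradients. Consequently (7), which is asserted in [8, Lemma 3], fails for this choice of $\delta_i$. The one-pass method of [9] is not affected by this last example.
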